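# Identification and Near Sufficiency in Finite Mixtures by Fixed Partitions

Claude

*Autonomous unpublished manuscript*

We ask how much is lost when a sample from a mixture with at most $N$ components is replaced by its cell counts in a partition that does not change with the sample size. For $\mathcal L_1$-continuous kernels on a $\sigma$-compact parameter set, identification by a countable partition turns out to be equivalent to ordinary identification. Our main result concerns positive kernels that are analytic in a parameter ranging over a compact subset of $\Re^q$. For every $\epsilon>0$ there is one countable partition from whose counts the entire sample can be regenerated with total Kullback-Leibler error below $\epsilon$, *for all sample sizes and all mixing distributions with at most $N$ atoms*. Strong identification, separation and finite Fisher information are not required. Under an envelope condition the partition can be finite. If the data are also non-atomic, $2N(q+1)$ cells retain every rate of estimation, at the cost of a constant factor in the sample size. For univariate normal mixtures with unequal variances bounded below, a new Bernstein inequality gives sharp orders in $N$. The critical mesh for preserving $\mathcal L_1$ distances is $N^{-1/2}$ and, for bounded parameters, the critical central cell width for near sufficiency is $N^{-3/4}$.

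KEY WORDS: Analytic kernel; Bernstein inequality; $\mathcal F$-identification; Grouped data; Singular model; Sufficiency.

## 1. INTRODUCTION

Suppose that $\mathbf X=(X_1,\ldots,X_n)$ are iid from a distribution $P_Q$ with density
$$f_Q(x)=\int_{\mathcal Y}f(x|y)\,dQ(y),\qquad x\in\mathcal X,$$
relative to a $\sigma$-finite measure $\lambda$. The unknown $Q$ belongs to $\mathcal Q(N)$, the set of distributions on $\mathcal Y$ with at most $N$ atoms.

Ishwaran, James and Sun (2001) based their asymptotic theory for this model on two strengthenings of identification. For rates of estimation they used the strong identification of Chen (1995). For model selection they introduced *$\mathcal F$-identification*, which asks that $Q$ be determined by the probabilities of the cells of some countable partition $\mathcal F$ of $\mathcal X$. This gave them access to the tests of Barron (1989). They verified the condition for identified discrete mixtures and for certain exponential families.

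Behind the condition lies a basic question: how much of the information in a mixture sample is carried by a fixed histogram? The question also arises in practice. The Hidalgo stamp thicknesses analyzed by those authors, for example, are rounded measurements. There is reason to fear the answer. Closely spaced components are distinguished only by delicate cancellations, ever finer ones become visible as $n$ grows, and mixtures generally have no sufficient statistic of fixed dimension.

We show that for positive analytic kernels on compact parameter sets, one histogram carries all but $\epsilon$ of the information at every sample size. Here $\epsilon$ bounds the loss for the whole sample, not the loss per observation.

### 1.1 Measuring What a Partition Loses

Consider any model $\{P_\theta:\theta\in\Theta\}$ and a countable measurable partition $\mathcal F$. Let $A_i$ be the cell containing $X_i$, and call $\mathbf A=(A_1,\ldots,A_n)$ the *labels*. The labels are statistically equivalent to the cell counts.

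A *reconstruction* $R_n$ is a randomized rule, free of $\theta$, that turns $\mathbf A$ into a point of $A_1\times\cdots\times A_n$. Write $R_nP_\theta^n$ for the law of its output and $D$ for relative entropy. The *loss* of the partition is
$$L(\mathcal F)=\sup_{n\ge1}\ \inf_{R_n}\ \sup_{\theta\in\Theta}D(P_\theta^n\,||\,R_nP_\theta^n).$$
Since reconstruction leaves the labels unchanged, the divergence equals $E_\theta D(P_\theta^n(\cdot|\mathbf A)\,||\,R_n(\cdot|\mathbf A))$.

The loss has a frequentist interpretation. If $L(\mathcal F)<\epsilon$, then by Pinsker's inequality any procedure applied to the reconstructed sample has the same law as on the raw sample, to within $\sqrt{\epsilon/2}$ in total variation, for every $n$ and $\theta$. This covers estimators, likelihood ratio tests and weighted Bayes factors.

It also has a Bayesian interpretation. For every prior $\Pi$ and every $n$,
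$$E\,D\big(\Pi(\cdot|\mathbf X)\,||\,\Pi(\cdot|\mathbf A)\big)=I(\theta;\mathbf X)-I(\theta;\mathbf A)\le L(\mathcal F),\tag{1}$$
where $I$ is mutual information and the expectation is under the marginal law of $\mathbf X$. Indeed, the left side is $I(\theta;\mathbf X|\mathbf A)$, which is the minimum over $R_n$ of the prior average of $D(P_\theta^n||R_nP^n_\theta)$. The bound applies in particular to the posterior of the number of components.

### 1.2 Earlier Work

McLachlan and Jones (1988) discuss fitting mixtures to grouped data. Müller (1979) studied the approximation of product experiments by multinomial ones, and the idea of deriving such approximations from dimension and compactness hypotheses goes back to that work. For mixtures, the difficulty is to control normalized differences of densities near singular points. Gassiat and van Handel (2014) do this for location mixtures around a fixed true density. We show that analyticity supplies the required compactness uniformly over all pairs of densities, and that countable partitions remove the need for integrability conditions. Algebraic finiteness arguments were used earlier by Watanabe (2009) for singular likelihoods and by Belkin and Sinha (2010) for moments.

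Our bound on the number of cells uses Whitney's device of a generic projection. See Sontag (2002) for a version giving identification of analytic systems, and Birbrair, Fernandes and Jelonek (2021) for bi-Lipschitz embeddings of semialgebraic sets.

For normal densities with a *common* variance, our Bernstein inequality is due to Erdélyi (2006). Unequal variances are harder, because strong identification fails (Ho and Nguyen 2016; Zhang and Zhang 2026). In that case Liu and Moitra (2022) compare total variation with finitely many moments for fixed $N$. We obtain sharp dependence on $N$ by combining the zero count of Kalai, Moitra and Valiant (2010) with polynomial interpolation, a tool applied to location mixtures by Wu and Yang (2020).

### 1.3 Outline of Paper

Section 2 compares the two notions of identification. Section 3 contains the main result, Theorem 2. Section 4 treats normal mixtures and Section 5 rates of estimation. Section 6 gives examples and counterexamples. Longer proofs are collected in the Appendix.

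## 2. IDENTIFICATION BY PARTITIONS

For continuous kernels, $\mathcal F$-identification is no extra assumption.

**Theorem 1.** *Suppose that $\mathcal Y$ is a $\sigma$-compact metric space and that $y\mapsto f(\cdot|y)$ is continuous into $\mathcal L_1(\lambda)$. There is a countable partition $\mathcal F$ such that any two finite mixtures $P_Q,P_{Q'}$ that agree on its cells are equal. Hence, for every $N$, the model is $\mathcal F$-identified over $\mathcal Q(N)$ if and only if it is identified over $\mathcal Q(N)$.*

Theorem 1 does not say how well the cells separate two mixtures. We turn to this next.

## 3. NEAR SUFFICIENCY OF CELL COUNTS

### 3.1 Analytic Models

The mixture structure is not needed for the main result, so we state it for densities $f_\theta$ indexed by a compact set $\Theta\subset\Re^m$.

**Analytic Condition.** We have $f_\theta(x)>0$ for all $x\in\mathcal X$ and $\theta\in\Theta$. On some open set containing $\Theta$, the function $f_\theta(x)$ is real analytic in $\theta$ for each $x$, and measurable in $x$ for each $\theta$.

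**Envelope Condition.** These functions extend holomorphically to a common complex neighborhood of $\Theta$, on which $|f_\theta(x)|\le\overline f(x)$. Moreover $\int\overline f^{\,2}/\underline f\,d\lambda<\infty$, where $\underline f=\min_{\theta\in\Theta}f_\theta$.

For mixtures over a compact $\mathcal Y\subset\Re^q$, let $\theta$ list the $N$ atoms and $N-1$ of the weights, so that $m=N(q+1)-1$. Zero weights and coincident atoms are allowed. Each condition holds for the mixture whenever it holds for the kernel.

**Theorem 2.** *Assume the analytic condition, with $\Theta$ compact, and let $\epsilon>0$.*

*(a) There is a countable partition with $L(\mathcal F)<\epsilon$.*

*(b) If the envelope condition also holds, there is a finite partition with $L(\mathcal F)<\epsilon$.*

REMARK 1. Part (a) assumes nothing about the sample space, the tails, identification or Fisher information. Section 6 shows that "countable" cannot be replaced there by "finite", nor "analytic" by "infinitely differentiable". The proof gives no explicit bound on how fine the partition must be. Section 4 supplies one for normal mixtures.

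### 3.2 Reconstructing the Sample

We regenerate each observation inside its own cell, using a model fitted to the other labels.

**Lemma 1.** *Suppose that for each $t\ge0$ we can compute, from $t$ labels, distributions $\widehat P(\cdot|A)$ on the cells $A\in\mathcal F$ such that for every $\theta$,*
$$E_\theta\sum_{A\in\mathcal F}P_\theta(A)\,D\big(P_\theta(\cdot|A)\,||\,\widehat P(\cdot|A)\big)\le\frac{\epsilon}{t+1}.\tag{2}$$
*Then $L(\mathcal F)\le\epsilon$.*

*Proof.* Compute $\widehat P_{-i}$ from all labels except $A_i$. Given $\mathbf A$, draw the $n$ points independently, the $i$th from $\widehat P_{-i}(\cdot|A_i)$. The true conditional law is also a product, so the conditional divergence is a sum of $n$ terms. Since $A_i$ is independent of $\widehat P_{-i}$, each term has expectation at most $\epsilon/n$. □

To obtain (2), the partition must resolve the estimation error *relative to its own size*, however small that size may be. This is where analyticity enters. Let $\|g\|_e=\operatorname{ess\,sup}|g|/\overline f$.

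**Lemma 2.** *Under the analytic and envelope conditions, the set*
$$\mathcal S=\{g/\|g\|_e:\ g=f_\theta-f_{\theta'},\ \ \theta,\theta'\in\Theta,\ \|g\|_e>0\}$$
*is totally bounded in the norm $\|\cdot\|_e$.*

## 4. NORMAL MIXTURES WITH UNEQUAL VARIANCES

### 4.1 A Bernstein Inequality

For normal kernels, compactness can be replaced by an inequality. In the statements of this section, $c$ and $C$ are positive universal constants.

**Theorem 3.** *Let $g$ be a real linear combination of $k$ normal densities on $\Re$, with arbitrary means and with variances at least $\sigma^2$. Then*
$$\|g'\|_p\le C\,\frac{\sqrt k}{\sigma}\,\|g\|_p,\qquad1\le p\le\infty .$$

Thus cancellation among $k$ components cannot concentrate $g$ on scales finer than order $\sigma/\sqrt k$.

REMARK 2. The same bound, with the same constant, holds for derivatives in unit directions in any dimension, provided all covariance matrices are at least $\sigma^2$ times the identity. The restriction of $g$ to a line satisfies the hypothesis of Theorem 3, and we can integrate over parallel lines.

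### 4.2 Rounded Data

Let $\mathcal N(N)$ be the mixtures of at most $N$ univariate normals with arbitrary means and with variances at least one. Let $\mathcal F_h$ consist of the intervals $[jh,(j+1)h)$. The worst-case fraction of $\mathcal L_1$ distance that survives rounding is
$$\kappa(N,h)=\inf_{f_1\ne f_2\in\mathcal N(N)}\frac{\sum_{A\in\mathcal F_h}|\int_A(f_1-f_2)|}{\|f_1-f_2\|_1}.$$

**Theorem 4.** *For all $N\ge1$ and $h>0$:*

*(a) $\kappa(N,h)\ge1-Ch\sqrt N$.*

*(b) $\kappa(N,h)>0$.*

*(c) If $h\sqrt N\ge C$, then $\kappa(N,h)\le Ce^{-N}$.*

So for fixed $N$, rounding to any precision costs only a constant factor, although the parameter set is unbounded. That factor changes from nearly one to exponentially small in $N$ as the mesh crosses order $N^{-1/2}$.

### 4.3 An Explicit Nearly Sufficient Partition

Write $|A|$ for the length of an interval $A$.

**Theorem 5.** *Consider the members of $\mathcal N(N)$ with means in $[-M,M]$ and variances in $[1,M]$, where $M\ge1$.*

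*(a) Let $0<\delta\le c$, and let $\mathcal F$ be a locally finite partition of $\Re$ into intervals such that*
$$|A|\le\delta N^{-3/4}(1+|x|)^{-3}\qquad\text{whenever }x\in A\in\mathcal F .$$
*Then $L(\mathcal F)\le C_M\delta^2$, where $C_M$ depends only on $M$.*

*(b) If $[0,1)$ is a union of cells, each an interval of length at least $h$, then*
$$L(\mathcal F)\ge c\min(h^2N^{3/2},\,N^{1/2}).$$

For small $\epsilon$, central cells of width of order $\sqrt\epsilon\,N^{-3/4}$ are therefore both sufficient and necessary. This measures the price, in recording precision, of a conservative bound $N$. We do not claim that the tail exponent in (a) is best possible.

## 5. RATES OF ESTIMATION

Optimal rates for mixing distributions depend on the kernel, on the metric, and on whether uniformity is required (Chen 1995; Ho and Nguyen 2016; Heinrich and Kahn 2018). The next result transfers them to grouped data without our having to know them.

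**Theorem 6.** *Assume the analytic and envelope conditions, with $\Theta\subset\Re^m$ compact and $\lambda$ non-atomic. There is a partition $\mathcal F$ with at most $2m+2$ cells, and a constant $C_1$, such that*
$$D(P_\theta||P_{\theta'})\le C_1\sum_{A\in\mathcal F}\{P_\theta(A)-P_{\theta'}(A)\}^2\qquad\text{for all }\theta,\theta'\in\Theta .\tag{3}$$
*For all positive integers $K$ and $n$, we can generate from $Kn$ labels a sample whose law is within $\sqrt{2C_1/K}$ of $P_\theta^n$ in total variation, for every $\theta$.*

For mixtures the number of cells is $2N(q+1)$, which is $4N$ for a scalar parameter. This is optimal to within a factor of two when the model is identified and $\mathcal Y$ has an interior point. In that case the cell probabilities must be injective on an open subset of $\Re^m$, so invariance of domain requires at least $m+1=N(q+1)$ cells.

For normal mixtures, ordinary rounding gives an exact order in both $N$ and $n$.

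**Theorem 7.** *There are universal constants $c,C>0$ with the following properties. If $h\le c/\sqrt N$, some estimator $\widehat f\in\mathcal N(N)$ based on the counts in $\mathcal F_h$ satisfies*
$$\sup_{f\in\mathcal N(N)}E_f\|\widehat f-f\|_2^2\le C\sqrt N/n\qquad\text{for all }n.$$
*Every sequence of estimators based on the raw data satisfies*
$$\liminf_{n\to\infty}\ n\sup_{f\in\mathcal N(N)}E_f\|\widehat f-f\|_2^2\ge c\sqrt N .$$

For comparison, the minimax risk for location mixtures with an unrestricted mixing distribution is of order $\sqrt{\log n}/n$ (Kim 2014).

## 6. EXAMPLES

1. *Finite partitions.* Both conditions of Section 3 hold for normal location kernels with known covariance, and for Poisson and binomial kernels, on compact subsets of the open parameter space.

2. *Countable partitions.* The analytic condition holds, again on compact subsets of the open parameter space, for multivariate normal kernels with unknown covariances and for gamma, Weibull, Student and skew-normal kernels.

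3. *A finite partition may not suffice.* Let $\phi_v$ be the centered normal density with variance $v$, and suppose that the model contains $f_w=(1-w)\phi_1+w\phi_2$ for small $w\ge0$. Since $\int\phi_2^2/\phi_1=\infty$, Fatou's lemma shows that the squared Hellinger distance $d_w$ between $f_w$ and $f_0$ has $d_w/w^2\to\infty$ as $w\to0$. For the labels of a finite partition it is $O(w^2)$. Choose $n$ with $nw^2\to0$ and $nd_w\to\infty$, and give $f_0$ and $f_w$ equal prior mass. Then (1) gives $L(\mathcal F)\ge\log2$.

4. *Smoothness does not suffice.* For $x,y\in[0,1]$, let $f(x|y)=1+\sum_jc_jb_j(y)\cos(2\pi jx)$. Here the $b_j$ are smooth bumps with disjoint supports that exclude zero, and $b_j$ peaks at $b_j(1/j)=1$. If $c_j\le1/2$ decreases to zero fast enough, the kernel is infinitely differentiable. The squared Hellinger distance between $y=0$ and $y=1/j$ is of order $c_j^2$. For the labels of any countable partition it is $o(c_j^2)$, by the Riemann-Lebesgue lemma and dominated convergence. As before, $L(\mathcal F)\ge\log2$.

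## APPENDIX: PROOFS

Unsubscripted constants $c,C$ may change from line to line. We use two standard facts repeatedly.

First, if $\log(dP/dP')$ has essential oscillation at most $\omega$ on $A$, then Hoeffding's lemma gives
$$D\big(P(\cdot|A)\,||\,P'(\cdot|A)\big)\le\omega^2/8.\tag{4}$$

The second is the purification theorem of Dvoretzky, Wald and Wolfowitz (1951). Suppose that $\lambda$ is non-atomic and that $\tau_1,\ldots,\tau_J\ge0$ are measurable and sum to one. Given finitely many integrable functions $g$, there is a partition $B_1,\ldots,B_J$ with $\int_{B_j}g\,d\lambda=\int\tau_jg\,d\lambda$ for each of them and for each $j$.

**Proof of Theorem 1.** We may take $\lambda$ to be a probability measure. Make each of its countably many atoms a cell. Densities are almost everywhere constant on an atom, so only the non-atomic part remains.

On that part, the nonzero restrictions of differences of finite mixtures form a $\sigma$-compact subset of $\mathcal L_1$. Each has a nonzero integral over some set, and this persists in a neighborhood. We can therefore cover them by compact sets $K_1,K_2,\ldots$ such that $|\int_{B_j}g|\ge c_j>0$ for all $g\in K_j$, for suitable sets $B_j$.

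We define $t_j,\rho_j>0$ and sets $E_j$ recursively. Choose $t_j<1$ with $t_j\le2^{-j}\rho_i$ for all $i<j$. By purification there is $E_j\subseteq B_j$ with $\lambda(E_j)\le t_j$ and $\int_{E_j}g=t_j\int_{B_j}g$ for all $g$ in a finite $(t_jc_j/4)$-net of $K_j$. Then $|\int_{E_j}g|\ge3t_jc_j/4$ throughout $K_j$. By uniform integrability, choose $\rho_j$ so that $\int_E|g|\le t_jc_j/2$ whenever $g\in K_j$ and $\lambda(E)\le\rho_j$.

The sets $E_j\setminus\bigcup_{i>j}E_i$ are disjoint. Since $\lambda(\bigcup_{i>j}E_i)\le\rho_j$, every $g\in K_j$ has a nonzero integral over the $j$th of them. Complete them to a partition. □

**Proof of Lemma 2.** The envelope is integrable, because $\overline f\le\overline f^{\,2}/\underline f$. Write $z=(\theta,\theta')$ and $g_z=f_\theta-f_{\theta'}$. For every set $A$ of positive measure, put
$$a_A(z)=\int_Ag_z\,d\lambda\Big/\int_A\overline f\,d\lambda .$$
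These functions are holomorphic and bounded by 2 on a common neighborhood $V$ of $\Theta^2$. The linear map $g\mapsto(\int_Ag/\int_A\overline f)_A$ is an isometry from $\|\cdot\|_e$ into $\ell^\infty$.

Fix $z_0\in\Theta^2$. The ring of holomorphic germs at $z_0$ is Noetherian, so the ideal generated by all the $a_A$ is generated by finitely many of them, say $a_1,\ldots,a_r$.

We now use Cartan's division theorem with bounds (Gunning and Rossi 1965, Section II.D). It provides a polydisc $\Delta$ about $z_0$ and a constant $C$ such that every bounded holomorphic $a$ on $V$ whose germ lies in the ideal can be written on $\Delta$ as $\sum_ia_ib_i$, with $b_i$ holomorphic and $|b_i|\le C\sup_V|a|$. Thus $a_A=\sum_ia_ib_{A,i}$ with $|b_{A,i}|\le2C$ for all $A$.

By Cauchy's estimates, the maps $\mathbf b_i(z)=(b_{A,i}(z))_A$ are Lipschitz from a smaller closed polydisc $\Delta'$ into $\ell^\infty$. For $z\in\Delta'\cap\Theta^2$ with $\|g_z\|_e>0$, the image of $g_z/\|g_z\|_e$ is
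$$\sum_{i=1}^r\frac{a_i(z)}{\|g_z\|_e}\,\mathbf b_i(z).$$
The coefficients have modulus at most one, so these images lie in a compact set. Finitely many such polydiscs cover $\Theta^2$. □

**Proof of Theorem 2.** We start with (b). Throughout, $g=f_\theta-f_{\theta'}$.

Take a finite net of $\mathcal S$, divide its members by $\overline f$, and partition $\mathcal X$ according to their approximate values. For any $\eta>0$ this gives a finite partition on whose cells every $g/\overline f$ has essential oscillation at most $\eta\|g\|_e$. Let $\mathcal F_0$ be such a partition for $\eta=1/2$, and let $\mathbf a(g)$ be the vector of integrals of $g$ over its cells. Comparing $g/\overline f$ with its $\overline f$-weighted averages over the non-null cells gives
$$\|g\|_e\le C|\mathbf a(g)|.\tag{5}$$

Given $t\ge1$ labels, let $\widehat\theta$ minimize the Euclidean distance between model probabilities and observed frequencies on $\mathcal F_0$. The triangle inequality gives $E_\theta|\mathbf a(f_\theta-f_{\widehat\theta})|^2\le4/t$. For $t=0$ take any fixed value. Then
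$$E_\theta\|f_\theta-f_{\widehat\theta}\|_e^2\le C_0/(t+1),\tag{6}$$
where $C_0$ does not depend on the refinement that we now choose.

Let $S=\{\overline f\le\Lambda\underline f\}$. On $S$ we have $f_\theta/f_{\theta'}\ge1/\Lambda$ and
$$f_\theta/f_{\theta'}=1+(g/\overline f)(\overline f/f_{\theta'}).$$
By Cauchy's estimates, $\theta'\mapsto f_{\theta'}/\overline f$ is continuous in the supremum norm, and on $S$ its values lie in $[1/\Lambda,1]$. So the functions $\overline f/f_{\theta'}$ form a totally bounded family on $S$.

Together with Lemma 2, this gives for any $\eta>0$ a finite partition $\mathcal F$, refining $\mathcal F_0$ and $\{S,S^c\}$, such that $\log(f_\theta/f_{\theta'})$ has essential oscillation at most $\eta\|g\|_e$ on each cell inside $S$. We use (4) on those cells. For any other cell $A$,
$$P_\theta(A)D\big(P_\theta(\cdot|A)||P_{\theta'}(\cdot|A)\big)\le\int_A\Big(f_\theta\log\frac{f_\theta}{f_{\theta'}}-f_\theta+f_{\theta'}\Big)\le\int_A\frac{g^2}{f_{\theta'}}\le\|g\|_e^2\int_A\frac{\overline f^{\,2}}{\underline f}.$$

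Take $\widehat P=P_{\widehat\theta}$. By (6), the left side of (2) is at most
$$\frac{C_0}{t+1}\Big(\frac{\eta^2}8+\int_{S^c}\overline f^{\,2}/\underline f\,d\lambda\Big).$$
Choose $\Lambda$ large and $\eta$ small, and apply Lemma 1. This proves (b).

For (a), let $E_k$ be the set of $x$ such that
$$f_\theta(x)\ge1/k,\qquad|\partial_\theta^\beta f_\theta(x)|\le k^{|\beta|+1}\beta!$$
for all $\theta\in\Theta$ and all multi-indices $\beta$. These sets are measurable. By analyticity and compactness they increase to $\mathcal X$. Put $S_k=E_k\setminus E_{k-1}$, with $E_0$ empty, and note that $\lambda(S_k)\le k$. A null $S_k$ can be left as a single cell.

For $x\in S_k$, the Taylor series extend $f_\theta(x)$ to a common complex neighborhood of $\Theta$, with a common bound. If $\lambda(S_k)>0$, then $\int_{S_k}f_\theta\,d\lambda$ is holomorphic, and it is bounded away from zero on a smaller neighborhood. The conditional model given $S_k$ therefore satisfies both conditions. By (b), it has a finite partition with loss below $\epsilon2^{-k-1}$.

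Let $\mathcal F$ be the union of these partitions, and reconstruct the observations in each $S_k$ separately. Given which observations fall in which $S_k$, the subsamples are independent samples from the conditional models. The divergences add, and each bound holds whatever the subsample size. Hence $L(\mathcal F)\le\epsilon/2$. □

For the normal results, write $\phi=\phi_1$. Let $H_j$ be the orthonormal Hermite polynomials for $\phi$, so that $\phi^{(j)}=(-1)^j\sqrt{j!}\,H_j\phi$. In particular,
$$\|\phi^{(j)}\|_1\le\sqrt{j!}.\tag{7}$$
We say that $u$ has *at most $K$ sign changes* if $Pu\ge0$ almost everywhere for some nonzero real polynomial $P$ of degree at most $K$ with only real roots.

**Lemma 3.** *If $u$ is bounded and has at most $K\ge1$ sign changes, then $\|\phi_1*u\|_p\le C^K\|\phi_2*u\|_p$ for $1\le p\le\infty$, with $C$ universal.*

*Proof.* Write $u_v=\phi_v*u$ and $b=\sqrt K$, and scale $P$ so that $|P(ib)|=1$. For a real root $t$ and real $y,s$,
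$$\frac{|y-t|}{|ib-t|}\le1+\frac{|y|}b,\qquad\frac{|ib-t|}{|s\pm ib-t|}\le1+\frac{|s|}b .$$
Multiplying over the roots gives $|P(y)|\le e^{b|y|}$ and $|P(s\pm ib)|\ge e^{-b|s|}$.

Let $\psi(z)=e^{-z^2/3}$. Write $\psi=T+PR$, where $T$ is the polynomial of degree less than $\deg P$ that interpolates $\psi$ at the roots of $P$, counting multiplicity. Hermite's remainder formula, taken along the boundary of the strip $|\operatorname{Im}z|<b$, gives for real $y$
$$|R(y)|=\Big|\frac1{2\pi i}\oint\frac{\psi(z)\,dz}{P(z)(z-y)}\Big|\le\frac1{\pi b}\int e^{(K-s^2)/3+b|s|}\,ds\le C^K.$$
It follows that $|T(y)|\le1+C^Ke^{b|y|}$. Since $\int e^{2b|y|}\phi_3\le2e^{6K}$, both $P$ and $T$ have norm at most $C^K$ in $\mathcal L_2(\phi_3)$.

Now $\phi_1=\sqrt3\,\psi\phi_3$ and $Pu\ge0$. Therefore
$$|u_1(0)|\le\sqrt3\,\Big|\int T\phi_3u\Big|+\sqrt3\,\sup_{\Re}|R|\int P\phi_3u .$$
Expand $T$ and $P$ in the orthonormal polynomials $H_j(y/\sqrt3)$, $j\le K$. The coefficients are at most $C^K$ in absolute value, and
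$$\Big|\int H_j(y/\sqrt3)\,\phi_3(y)u(y)\,dy\Big|=3^{j/2}|u_3^{(j)}(0)|/\sqrt{j!}.$$
The same argument applies to every translate of $u$. Hence, for every $x$,
$$|u_1(x)|\le C^K\sum_{j\le K}|u_3^{(j)}(x)|/\sqrt{j!}.$$
Finally $u_3^{(j)}=\phi^{(j)}*u_2$, so (7) and Young's inequality complete the proof. □

We also need the following result of Kalai, Moitra and Valiant (2010): a nontrivial linear combination of $k$ univariate normal densities with distinct variances has at most $2k-2$ real zeros.

**Proof of Theorem 3.** By scaling, take $\sigma^2=2$. By continuity, we may assume that the variances are distinct and exceed 2. Then $g=\phi_2*u$, where $u$ is a combination of $k$ normal densities with distinct variances. So $u$ has at most $K=2k$ sign changes. By (7) and Lemma 3,
$$\|g^{(K)}\|_p\le\sqrt{K!}\,\|\phi_1*u\|_p\le(C\sqrt K)^K\|g\|_p .$$
The Landau-Kolmogorov inequality, in the $\mathcal L_p$ form of Stein (1957), states that $\|g'\|_p\le2\|g\|_p^{1-1/K}\|g^{(K)}\|_p^{1/K}$. The result follows. □

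**Proof of Theorem 4.** For (a), sum the inequality $\int_A|g|\le|\int_Ag|+h\int_A|g'|$ over the cells and apply Theorem 3 with $k=2N$.

For (b), rescale so that the lower variance bound is 2. Suppose that the ratio defining $\kappa$ tends to zero along differences $g_l$. After a small perturbation, the variances in each $g_l$ are distinct and exceed 2. Let $G_l$ be the antiderivative of $g_l$ that vanishes at $\pm\infty$. Multiply by a constant and translate by a multiple of $h$, so that $\|G_l\|_\infty=1$ and this value is attained in $[0,h]$.

The zero count gives $\|g_l\|_1\le8N$. Consequently $\sup_j|G_l(jh)|\le\sum_A|\int_Ag_l|\to0$.

Write $G_l=\phi_2*U_l=\phi_1*V_l$. Both $U_l$ and $V_l$ are antiderivatives of combinations of at most $2N$ normal densities with distinct variances. By Rolle's theorem they have at most $4N$ sign changes. Lemma 3 shows that the $V_l$ are uniformly bounded.

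Pass to a subsequence along which $V_l$ has a weak-star limit $V$, and along which the associated polynomials, normalized to have unit coefficient norm, converge. Then $V$ has at most $4N$ sign changes, and $G_l\to G=\phi*V$ locally uniformly. The function $G$ is nonzero and vanishes at every multiple of $h$. But
$$e^{x^2/2}G(x)=\int e^{xy}\phi(y)V(y)\,dy,$$
and a nonzero Laplace transform has no more real zeros than its integrand has sign changes (Karlin 1968). This is a contradiction.

For (c), we may assume $N\ge2$. Put $\omega=\pi/h$ and $r=2N-1$. Let $G=T\phi$, where $T$ consists of the terms of degree less than $r$ in the Taylor series of $\sin\omega x$. Then
$$|G(x)-\sin(\omega x)\phi(x)|\le|\omega x|^r\phi(x)/r!\le\beta^re^{-x^2/4},\qquad\beta=3\omega/\sqrt r .$$
Taking $h\sqrt N$ large makes $\beta$ smaller than any prescribed $\beta_0<1$, and then $\beta^r\le3\beta_0^{r-1}\min(1,\omega)$. For small $\beta_0$ it follows that $\|G'\|_1\ge\|G\|_\infty\ge c\min(1,\omega)$. The sine vanishes on the grid, so
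$$\sum_A\Big|\int_AG'\Big|\le2\sum_j|G(jh)|\le C(1+\omega)\beta^r .$$
The ratio for $G'$ is thus at most $C\sqrt N\beta_0^{2N-2}\le Ce^{-N}$.

It remains to approximate $G'$ by differences of mixtures. We have $G'=\sum_{j=1}^sc_j\phi^{(j)}$ with $s\le2N-1$ and $c_s\ne0$. Replace the derivatives by forward difference quotients with a common step. As the step tends to zero, the result converges to $G'$ in $\mathcal L_1$. It is a combination of $s+1$ translates of $\phi$ whose coefficients sum to zero and eventually alternate in sign. It is therefore a multiple of a difference of two members of $\mathcal N(N)$. □

**Proof of Theorem 5(a).** Constants $C$ in this proof may depend on $M$, except in applications of Theorem 3. Let $g$ be a difference of two members of the model, and identify functions with the signed measures they define. Every member $f$ satisfies
$$|f'(x)/f(x)|\le|x|+M,\qquad f(x)\ge(2\pi M)^{-1/2}e^{-(|x|+M)^2/2}.\tag{8}$$
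We verify (2). For $t=0$, use the uniform distribution on each cell. By (4) and (8) this costs at most $C\delta^2$. Now let $t\ge1$, let $\mathbb P_t$ be the empirical measure, and let $P$, with density $f$, be the true distribution.

For a positive smooth $w$ and an interval $B$, the ratio $\int_Bg/\int_Bw^{-1}$ is a weighted average of $wg$ over $B$. Hence
$$\int_B(wg)^2\le2|B|\Big(\frac{\int_Bg}{\int_Bw^{-1}}\Big)^2+2|B|^2\int_B\{(wg)'\}^2.\tag{9}$$

*A global seminorm.* Let $b=c_0/\sqrt N$, where $c_0$ is a small universal constant, and assume $\delta\le c_0/64$. Merge consecutive cells into blocks with lengths in $[b,2b]$, and put $\|\nu\|_*^2=\sum_B\nu(B)^2/|B|$. Sum (9) with $w=1$, and use Theorem 3 to absorb the derivative term. This and a variance calculation give
$$\|g\|_2\le2\|g\|_*,\qquad E\|\mathbb P_t-P\|_*^2\le1/(bt).\tag{10}$$

*Local seminorms.* For each integer $j$, put
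$$x_j=\operatorname{sign}(j)\sqrt{|j|},\qquad\ell_j=\frac1{1+|x_j|},\qquad w_j(x)=\exp\Big\{-\frac{(x-x_j)^2}{2\ell_j^2}\Big\}.$$
Cells meeting $[x_j-3,x_j+3]$ have length at most $64\delta N^{-3/4}\ell_j^3\le b\ell_j$. So we can cover $[x_j-1,x_j+1]$ by disjoint blocks of consecutive cells, with lengths in $[b\ell_j,2b\ell_j]$, all within distance 3 of $x_j$. Outside these blocks, $w_j^2\le\tau_j=\exp(-\ell_j^{-2})$. Summing over these blocks, define
$$\|\nu\|_{(j)}^2=\sum_B|B|\Big(\frac{\nu(B)}{\int_Bw_j^{-1}}\Big)^2+\tau_j\|\nu\|_*^2 .$$
The function $w_jg$ is a combination of $2N$ normal densities with variances at least $\ell_j^2/2$. Theorem 3 gives
$$\|(w_jg)'\|_2^2\le CN\ell_j^{-2}\|w_jg\|_2^2.\tag{11}$$
For small $c_0$, (9), (10) and (11) imply $\|w_jg\|_2^2\le8\|g\|_{(j)}^2$.

By (8), $\tau_j\le Cf(x_j)$, and $w_jf\le Cf(x_j)$ on the blocks. The second bound gives $P(B)/\int_Bw_j^{-1}\le Cf(x_j)$. Also $|B|/\int_Bw_j^{-1}\le|B|^{-1}\int_Bw_j$ by the Cauchy-Schwarz inequality. Therefore
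$$tE\|\mathbb P_t-P\|_{(j)}^2\le Cf(x_j)\frac{\int w_j}{b\ell_j}+\frac{\tau_j}b\le C\sqrt Nf(x_j).$$
Let $\widehat f_j$ be a member of the model closest to $\mathbb P_t$ in $\|\cdot\|_{(j)}$. It depends only on the labels. With $g_j=f-\widehat f_j$, the triangle inequality yields
$$E\|w_jg_j\|_2^2\le C\sqrt Nf(x_j)/t.\tag{12}$$

*Reconstruction.* Use the conditional distribution under $\widehat f_j$ on each cell whose left endpoint lies in $[x_j,x_{j+1})$. Since $x_{j+1}-x_j\le2\ell_j$, these cells lie in $[x_j,x_j+3\ell_j]$. On that interval $f$ is comparable to $f(x_j)$, $w_j$ is bounded below, and $|w_j'|\le C/\ell_j$. Moreover,
$$\{\log(f/\widehat f_j)\}'=(g_j'-g_j\widehat f_j'/\widehat f_j)/f .$$
By (4), (8) and the Cauchy-Schwarz inequality, such a cell $A$ contributes to the sum in (2) at most
$$\frac{C|A|^2}{f(x_j)}\int_A\big[\{(w_jg_j)'\}^2+\ell_j^{-2}(w_jg_j)^2\big].$$
By (11) and (12), the expected total for index $j$ is at most
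$$C\,\delta^2N^{-3/2}\ell_j^6\cdot N\ell_j^{-2}\cdot\sqrt N/t=C\delta^2\ell_j^4/t .$$
Since $\sum_j\ell_j^4<\infty$, Lemma 1 finishes the proof. □

**Proof of Theorem 5(b).** Restrict attention to unit variances. Let $f_s$ have equal weights at $s,2s,\ldots,Ns$, with $s>0$ small. This submodel has $2N-1$ parameters and is differentiable in quadratic mean at $f_s$, with nonsingular information.

Take the divided differences of $y\mapsto\phi(x-y)$, of orders $1,\ldots,2N-1$, at the nodes $s,s,2s,2s,\ldots$. After division by $f_s$, they form a basis of the scores. As $s\to0$ they converge to positive multiples of $H_1,\ldots,H_{2N-1}$, and for fixed $N$ they are dominated by a multiple of $e^{|x|}$. The Gram-Schmidt process thus gives an orthonormal score vector $\mathbf e_s$ that converges locally uniformly to $\mathbf H=(H_1,\ldots,H_{2N-1})$.

Use the corresponding coordinates, in which the Fisher information is the identity $\mathbf I$. The label model is also differentiable in quadratic mean, with score $E(\mathbf e_s|\mathcal F)$ (Le Cam and Yang 1988). Its information is $\mathbf I-V_s$, where $V_s=E\operatorname{Cov}(\mathbf e_s|\mathcal F)$.

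Put a finitely supported prior on the $\sqrt n$-local parameter. Posterior entropy is a bounded continuous function of the likelihood ratios. By local asymptotic normality, both mutual informations in (1) therefore converge to those of the limiting Gaussian shift experiments. The latter are continuous under mean square approximation of the random parameter, so we may pass to a standard normal prior. This gives
$$L(\mathcal F)\ge\tfrac12\log\det(2\mathbf I)-\tfrac12\log\det(2\mathbf I-V_s)\ge\tfrac14\operatorname{tr}V_s .$$

Uniformly on $[0,1]$ we have (Szegő 1975, Section 8.22)
$$H_j(x)=(2/\pi j)^{1/4}e^{x^2/4}\{\cos(x\sqrt{j+1/2}-j\pi/2)+o(1)\}.$$
Thus $H_j^2+H_{j+1}^2$ is of exact order $j^{-1/2}$ there. Since $H_j'=\sqrt jH_{j-1}$, it follows that
$$\int_0^1|\mathbf H|^2\ge c\sqrt N,\qquad\min_{[0,1]}|\mathbf H'|^2\ge cN^{3/2},\qquad\max_{[0,1]}|\mathbf H''|^2\le CN^{5/2}.\tag{13}$$
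Hence, for a small universal $c_1$, we have $|\mathbf H(x)-\mathbf H(x')|\ge cN^{3/4}|x-x'|$ whenever $x,x'\in[0,1]$ and $|x-x'|\le2c_1/\sqrt N$.

Let $h'=\min(h,c_1/\sqrt N)$. Subdivide the cells in $[0,1)$ into intervals $B$ with lengths in $[h',2h']$. This can only reduce $\operatorname{tr}V_s$. Letting $s\to0$,
$$4L(\mathcal F)\ge\sum_B\min_{\mathbf v}\int_B|\mathbf H-\mathbf v|^2\phi\ge cN^{3/2}\sum_B|B|^3\ge cN^{3/2}h'^2 .\qquad\square$$

**Proof of Theorem 6.** Let $\mathbf a(z)=\mathbf a(g_z)\in\Re^r$ be the vector in (5), and let $Z$ be the closure of the set of directions $\mathbf a(z)/|\mathbf a(z)|$, $z\in\Theta^2$.

Cover $\Theta^2$ by finitely many closed boxes near which $\mathbf a$ is analytic. Over these boxes, the graph of $\mathbf a/|\mathbf a|$ is a bounded semianalytic set of dimension at most $2m$. The closure of a semianalytic set is semianalytic and has the same dimension (Bierstone and Milman 1988). Hence $Z$ has $(2m+1)$-dimensional Hausdorff measure zero.

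Put $J=2m+2$. Let $T$ be a $(J-1)\times r$ matrix with independent entries uniform on $[0,1/J]$. For every unit vector $\mathbf v$, the probability that $|T\mathbf v|\le\rho$ is at most $C\rho^{2m+1}$. Since $T$ is bounded, the probability that it vanishes somewhere in a ball of radius $\rho$ centered on $Z$ obeys a bound of the same form. Covering $Z$ by such balls shows that, almost surely, $T$ vanishes nowhere on $Z$. Fix such a $T$. By compactness and (5), $|T\mathbf a(g)|\ge c\|g\|_e$ for every difference $g$.

For $j<J$, let $\tau_j$ equal $T_{ji}$ on the $i$th cell of $\mathcal F_0$, so that $(T\mathbf a(g))_j=\int\tau_jg$. Put $\tau_J=1-\sum_{j<J}\tau_j$. Apply purification to a finite $\eta$-net of $\mathcal S$. The resulting partition satisfies, for every difference $g$,
$$\Big|\int_{B_j}g-\int\tau_jg\Big|\le\eta\|g\|_e\int\overline f .$$
For small $\eta$ we obtain $\sum_j(\int_{B_j}g)^2\ge c\|g\|_e^2$. This proves (3), because $D(P_\theta||P_{\theta'})\le\|g\|_e^2\int\overline f^{\,2}/\underline f$.

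By (3), the minimum distance estimator from $Kn$ labels has $E_\theta D(P_\theta||P_{\widehat\theta})\le4C_1/(Kn)$. Draw $n$ observations from $P_{\widehat\theta}$. Convexity and Pinsker's inequality give the last assertion. □

**Proof of Theorem 7.** The derivation of (10) used only the lower bound on the variances and the fact that cells have length at most $b$. It therefore applies to $\mathcal N(N)$ and $\mathcal F_h$ when $h\le c_0/\sqrt N$. Choose $\widehat f\in\mathcal N(N)$ minimizing $\|\mathbb P_n-\widehat f\|_*$ to within $n^{-1/2}$. Then
$$\|\widehat f-f\|_2\le4\|\mathbb P_n-P\|_*+2n^{-1/2},$$
and (10) gives the upper bound.

For the lower bound, use the submodel at $f_s$ from the proof of Theorem 5(b). In the coordinates chosen there, the derivative of the density is $\mathbf e_sf_s$. Project the estimation error, in $\mathcal L_2(dx)$, onto the span of these functions. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) then bounds the limiting scaled risk below by $\int|\mathbf e_s|^2f_s^2$. Let $s\to0$ and use (13). □
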